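# On the randomness needed to bound the supremum of a class of partial sums

Claude

*Autonomous unpublished manuscript*

**Summary.** *Major estimated the tail of $\sup_{f\in\mathcal F}|\sum_{j=1}^n f(\xi_j)|$ for an i.i.d. sample and an $L_1$-dense class $\mathcal F$ with $|f|\le1$ and $E|f(\xi_1)|\le\rho\le n^{-200}$. For the uniform distribution on $N$ points such a sample has $N^n$ possible values. For given $n$ and $\rho$ we construct a sample with at most $C(n,\rho)N$ values which satisfies the same estimate for every such class. If the exponent of the classes is bounded, $n\ge42$ and $N\ge n/\rho$, then the least number of random bits is $\log_2N+\Theta(n\log\frac1\rho)$. The construction also yields the Vapnik–Červonenkis theorem for the uniform distribution, with the optimal order of sample size, from $\log_2N+O(1)$ random bits when the dimension $d$, the accuracy and the confidence are fixed. In contrast, a randomly chosen list of $N^{d-1}$ samples of fixed size fails when $N$ is large.*

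## 1. Introduction.

In [9] Major proved a tail estimate for the supremum of a class of sums of small i.i.d. random variables, and in [10] he derived more general estimates from it. The core of his proof is the case of the uniform distribution on a set of $N$ points, where the bound does not depend on $N$. The sample is chosen from $N^n$ sequences. We ask how many of these sequences are really needed, and answer with a construction and a lower bound.

Throughout the paper $X$ is a set with $N$ elements, $\mu$ is the uniform distribution on it, and $S_n(f)=\sum_{j=1}^nf(\xi_j)$. The letter $C$ denotes universal constants, not always the same. A list may contain repetitions.

**Definition of $L_1$-dense classes.** *A class $\mathcal F$ of real functions is $L_1$-dense with parameter $D\ge1$ and exponent $L\ge1$ if for every probability measure $\nu$ and every $0<\eta\le1$ it has an $\eta$-net in $L_1(\nu)$ with at most $D\eta^{-L}$ elements. An $\eta$-net is a subset of $\mathcal F$ from which every member of $\mathcal F$ has distance less than $\eta$. If also $|f|\le1$ for all $f\in\mathcal F$, we call $\mathcal F$ a $(D,L)$-class.*

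In our setting Theorem 1 of [9] says the following. Let $n\ge2$ and $0<\rho\le n^{-200}$, and let $\mathcal F$ be a $(D,L)$-class with $\int|f|\,d\mu\le\rho$ for all $f\in\mathcal F$. If $\xi_1,\dots,\xi_n$ are independent with distribution $\mu$, then

$$
P\Big(\sup_{f\in\mathcal F}|S_n(f)|\ge u\Big)\le D\rho^{u/50}\qquad\text{for all }u>41L. \tag{1.1}
$$

Our main result is the following.

**Theorem 1.** *Let $n\ge2$, $0<\rho\le n^{-200}$ and $L_0\ge1$. Call a random sequence $(\xi_1,\dots,\xi_n)\in X^n$ admissible if every $\xi_j$ has distribution $\mu$, and (1.1) holds for every $(D,L)$-class with $D\ge1$, $1\le L\le L_0$ and $\sup_f\int|f|\,d\mu\le\rho$.*

*(a) For every $N$ there is a list of at most $N\rho^{-CL_0^3n}$ sequences whose uniformly chosen member is admissible.*

*(b) If $n\ge42$ and $N\ge n/\rho$, then every admissible sequence takes at least $N\rho^{-n/100}$ values with positive probability.*

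Let us measure the number of random bits by the binary logarithm of the number of values. For fixed $L_0$, and in the range of part (b), the $n\log_2N$ bits of an independent sample can be reduced to $\log_2N+\Theta(n\log\frac1\rho)$, and no further. The first term is the cost of a single sample point.

Relation (1.1) is trivial if $41L\ge n$. Hence the choice $L_0=n$ gives one list of at most $C(n,\rho)N$ sequences which works for all $D$ and $L$. Part (b) shows that this constant must depend on $\rho$.

The next example explains why a list of linear size is unexpected. Recall that the Vapnik–Červonenkis (VC) dimension of a class $\mathcal A$ of sets is the largest size of a shattered set, that is, of a set $B$ all of whose subsets have the form $A\cap B$ with $A\in\mathcal A$. By Haussler's theorem [4], the indicators of a class of dimension at most $d$, $d\ge1$, are $L_1$-dense with exponent $d$ and parameter $e(d+1)(2e)^d\le30^d$.

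**Example.** Fix $d\ge2$, $n>41d$ and $\rho\le n^{-200}$. Draw a list of $M\le N^{d-1}$ sequences independently and uniformly from $X^n$, and let $\mathcal A$ consist of their ranges.

If $\mathcal A$ shatters a set $B$ of $d+1$ points, then one member of the list covers $B$, and $d+1$ further members cover its $d$-point subsets. A given sequence covers $k$ given points with probability at most $(n/N)^k$. So the dimension of $\mathcal A$ exceeds $d$ with probability at most

$$
N^{d+1}M^{d+2}(n/N)^{(d+1)^2}\le n^{(d+1)^2}N^{-2}.
$$

For large $N$ all sets of $\mathcal A$ have measure at most $\rho$. But $\sup_{A\in\mathcal A}S_n(1_A)=n$ for every sequence in the list, while $30^d\rho^{n/50}<1$. Thus, with probability tending to 1 as $N\to\infty$, the list violates (1.1) for a class of dimension at most $d$.

The same class shows that such a list gives no uniform approximation of probabilities by frequencies. Our construction does give one.

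**Theorem 2.** *Let $d\ge1$, $0<\varepsilon,\delta<\frac12$ and $n\ge C\varepsilon^{-2}(d+\log\frac1\delta)$. For every $N$ there is a list of at most $N\big(\frac d{\varepsilon\delta}\big)^{Cd^3}$ sequences in $X^n$ whose uniformly chosen member satisfies*

$$
P\Big(\sup_{A\in\mathcal A}\Big|\frac1nS_n(1_A)-\mu(A)\Big|\ge\varepsilon\Big)\le\delta
$$

*for every class $\mathcal A$ of subsets of $X$ with VC dimension at most $d$.*

The sample size has the order that is optimal for independent samples [8], [16].

Let us compare these results with earlier work. For a single test function, lists of size $O(N)$ are obtained from expander graphs. See [2], and also [1] and [18] for related results on samplers. A union bound extends such results to a class of about $N^d$ sets, but it needs an error probability of order $N^{-d}$ for each set. Samples with limited independence were used for geometric classes in [3] and [15], but a $k$-wise independent uniform sample takes at least $N^k$ values. Choosing the list at random, as in Newman's argument [13], gives size $N^{O(d)}$, and by the Example this method cannot go below $N^{d-1}$. I know of no earlier construction, with sample size independent of $N$, in which the exponent of $N$ stays bounded as $d$ grows.

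Theorems 1(a) and 2 will be deduced from the following result, in which the whole sample is a function of one random point.

**Theorem 1A.** *Let $D\ge1$, $L\ge1$ and $0<\varepsilon<\frac12$.*

*(a) For every $N$ there are permutations $\pi_1,\dots,\pi_\Delta$ of $X$, with $\Delta\le(LD^{1/L}/\varepsilon)^{CL^2}$, such that every $(D,L)$-class $\mathcal F$ on $X$ satisfies*

$$
\frac1N\sum_{x\in X}\ \sup_{f\in\mathcal F}\Big|\frac1\Delta\sum_{j=1}^\Delta f(\pi_jx)-\int f\,d\mu\Big|\le\varepsilon. \tag{1.2}
$$

*(b) Every system of permutations with this property has $\Delta\ge\frac12\min\{N,\,D(2\varepsilon)^{-L}\}$.*

So, for fixed $L$ and large $N$, the least possible $\Delta$ is polynomial in $D/\varepsilon$. I have not determined the best dependence of the exponents on $L$, $L_0$ and $d$ in the three theorems.

Property (1.2) is not a consequence of a spectral gap. In a regular graph without 4-cycles two neighbourhoods share at most one point. The neighbourhoods therefore form a class of VC dimension at most 2, however good an expander the graph is, and this class contains every sample as one of its members.

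Our permutations come from products of triangular matrices over a polynomial ring. The method is adapted from work on strong and Banach property (T) by Lafforgue [6], Lafforgue and de la Salle [7], Oppenheim [14], and de Laat and de la Salle [5]. A remark in Section 2 says what is borrowed. Section 2 contains the proof of Theorem 1A, and Section 3 the proofs of Theorems 1 and 2.

## 2. The proof of Theorem 1A.

We fix $D$ and $L$ in this section. The symbol $\mathbb E$ and the norms $\|\cdot\|_1$, $\|\cdot\|_2$ refer to the uniform distribution on the finite set in question.

A Markov operator between the functions on two finite sets is a map $Qf(y)=\sum_xq(y,x)f(x)$, where each $q(y,\cdot)$ is a probability distribution. We call it *balanced* if $\mathbb EQf=\mathbb Ef$ for all $f$. For a linear operator $T$ put

$$
\|T\|_*=\sup_{\mathcal F}\ \mathbb E\sup_{f\in\mathcal F}|Tf|,
$$

where $\mathcal F$ runs over the $(D,L)$-classes. This is a seminorm. Let $J$ be the operator that replaces a function by its mean. We are looking for a sparse balanced operator close to $J$ in this seminorm.

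The first lemma extends an observation about conditional expectations made in Section 3 of [9]. It is the reason why we work with $L_1$-dense classes of functions even in the proof of Theorem 2.

**Lemma 2.1.** *A Markov operator $Q$ maps $(D,L)$-classes to $(D,L)$-classes. If $Q'$ is a balanced Markov operator, then $\|Q'TQ\|_*\le\|T\|_*$.*

*Proof of Lemma 2.1.* Given $\nu$, put $\nu'(x)=\sum_y\nu(y)q(y,x)$. Then $\int|Qf-Qg|\,d\nu\le\int|f-g|\,d\nu'$. Hence $Q$ maps an $\eta$-net in $L_1(\nu')$ to an $\eta$-net in $L_1(\nu)$. The second statement follows from the first and the pointwise inequality $\sup_f|Q'TQf|\le Q'\sup_f|TQf|$. ∎

Put $s=\lceil6L\rceil+4$. Let $R=\mathbb F_2[t]$, and let $R_h$ be the additive group of the $2^h$ polynomials of degree less than $h$. For $y,v\in R^s$ write $y\cdot v=\sum_iy_iv_i$.

A *Heisenberg triple* on a finite set consists of operators $\alpha(y)$, $\beta(v)$, $\gamma(z)$, where $y,v\in R^s$ and $z\in R$, each induced by a permutation of the set. We require that $\alpha,\beta,\gamma$ are homomorphisms of the additive groups, that every $\gamma(z)$ commutes with every $\alpha(y)$ and $\beta(v)$, and that

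$$
\beta(v)\alpha(y)=\alpha(y)\beta(v)\gamma(y\cdot v). \tag{2.1}
$$

As the characteristic is 2, the roles of $\alpha$ and $\beta$ can be exchanged.

The next lemma says that between an average of $\alpha$ and an average of $\beta$ the range of an average of $\gamma$ can be changed at an exponentially small cost.

**Lemma 2.2.** *Take a Heisenberg triple and positive integers $h,a,b,c,c'$ with $\{a,b\}=\{h,2h\}$ and $h\le c,c'\le\frac52h$. Put*

$$
\bar\alpha=\mathbb E_{y\in R_a^s}\alpha(y),\qquad \bar\beta=\mathbb E_{v\in R_b^s}\beta(v),\qquad \bar\gamma_c=\mathbb E_{z\in R_c}\gamma(z).
$$

*Then $T=\bar\alpha(\bar\gamma_c-\bar\gamma_{c'})\bar\beta$ satisfies $\|T\|_*\le3D^{1/L}2^{-h}$.*

*Proof of Lemma 2.2.* We may assume that $c<c'$. Since $\|T\|_*\le2$, we may also assume that $\eta=D^{1/L}2^{-3h}\le1$.

For a function $F$ on $Y=R_a^s\times R_{3h}$ and $(v,w)\in R_b^s\times R_{3h}$ define

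$$
\Phi_cF(v,w)=\mathbb E_{y\in R_a^s}\,\mathbb E_{z\in R_c}F(y,\,w+y\cdot v+z),\qquad \Phi=\Phi_c-\Phi_{c'}.
$$

The number $\Phi_cF(v,w)$ is the mean of $F$ over a subset of $Y$ of relative size $2^{c-3h}\ge2^{-2h}$, and similarly for $c'$. Hence

$$
\sup|\Phi F|\le2^{2h+1}\|F\|_1. \tag{2.2}
$$

We claim that also

$$
\|\Phi F\|_2^2\le2^{-sh/2}\|F\|_2^2. \tag{2.3}
$$

To prove this, write $F(y,z)=\sum_\ell F_\ell(y)(-1)^{\ell(z)}$, where $\ell$ runs over the linear maps $R_{3h}\to\mathbb F_2$. Then

$$
\Phi F(v,w)={\sum_\ell}'\,(-1)^{\ell(w)}\,\mathbb E_yF_\ell(y)(-1)^{\ell(y\cdot v)},
$$

where the sum is restricted to those $\ell$ which vanish on $R_c$ but not on $R_{c'}$.

For such an $\ell$ let $k$ be the least index with $\ell(t^k)=1$. Then $h\le k\le\frac52h-1$. Consider the matrix $(\ell(t^{i+j}))$, $0\le i<h$, $0\le j<2h$. The number of its positions with $i+j=k$ is $\min(h,3h-1-k)\ge h/2$. The entries in these positions equal 1, and the entries with $i+j<k$ vanish. So the rows and columns through these positions form a nonsingular submatrix.

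It follows that the bilinear form $(y,v)\mapsto\ell(y\cdot v)$ has rank $\kappa\ge sh/2$ over $\mathbb F_2$. As $v$ runs over $R_b^s$, the function $y\mapsto(-1)^{\ell(y\cdot v)}$ runs over $2^\kappa$ different characters, each equally often. Bessel's inequality gives

$$
\mathbb E_v\big|\mathbb E_yF_\ell(y)(-1)^{\ell(y\cdot v)}\big|^2\le2^{-sh/2}\,\mathbb E_yF_\ell(y)^2.
$$

Summing over $\ell$ and using orthogonality in $w$ we obtain (2.3).

Now take a $(D,L)$-class $\mathcal F$ and a point $x$ of the underlying set. Put

$$
F_{f,x}(y,z)=(\alpha(y)\gamma(z)\bar\beta f)(x),\qquad (y,z)\in Y.
$$

For $v\in R_b^s$ we have $\beta(v)\bar\beta=\bar\beta$. Together with (2.1) this yields

$$
(\beta(v)\gamma(w)Tf)(x)=\Phi F_{f,x}(v,w). \tag{2.4}
$$

The map $f\mapsto F_{f,x}$ is a Markov operator. By Lemma 2.1 the class $\{F_{f,x}:f\in\mathcal F\}$ has an $\eta$-net in $L_1(Y)$ with at most $2^{3hL}$ elements. We apply (2.2) to the difference between $F_{f,x}$ and the nearest element of the net. We bound the maximum over the net by the square root of the sum of squares, and apply (2.3). As $s\ge6L+4$, the result is

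$$
\mathbb E_{v,w}\sup_f|\Phi F_{f,x}(v,w)|\le2^{2h+1}\eta+\big(2^{3hL-sh/2}\big)^{1/2}\le3D^{1/L}2^{-h}.
$$

Finally we average over $x$. Each $\beta(v)\gamma(w)$ is induced by a permutation, so by (2.4) the left-hand side becomes $\mathbb E\sup_f|Tf|$. ∎

We turn to the construction. Fix $m\ge1$, and represent the field $\mathbb K$ with $2^m$ elements as the quotient of $R$ by an irreducible polynomial of degree $m$. Let $X'=\mathbb K^{3s}$. Its points are row vectors $x=(x_1,x_2,x_3)$ with $x_i\in\mathbb K^s$. An invertible $3s\times3s$ matrix $g$ over $R$ permutes $X'$ and defines the operator $T_gf(x)=f(xg)$. We have $T_{gg'}=T_gT_{g'}$.

Let $\{p,q,r\}=\{1,2,3\}$. For an $s\times s$ matrix $H$ over $R$, let $e_{pq}(H)$ be the block matrix with identity blocks on the diagonal, $H$ in position $(p,q)$, and zeros elsewhere. The map $e_{pq}$ turns sums into products. The matrices $e_{pr}(\cdot)$ commute with the matrices $e_{pq}(\cdot)$ and $e_{qr}(\cdot)$, and

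$$
e_{pq}(H)e_{qr}(H')=e_{qr}(H')e_{pq}(H)e_{pr}(HH'). \tag{2.5}
$$

Let $A_{pq}(a)$ be the mean of $T_{e_{pq}(H)}$ over all $H$ with entries in $R_a$. It is a balanced Markov operator.

If $c\ge a+b$, then

$$
A_{pq}(a)A_{pr}(c)A_{qr}(b)=A_{qr}(b)A_{pr}(c)A_{pq}(a). \tag{2.6}
$$

Indeed, consider the matrices which differ from the identity only in the blocks $(p,q)$, $(p,r)$, $(q,r)$, and have entries from $R_a$, $R_c$, $R_b$ there. They form a group. Every element of this group factors uniquely in either order, so both sides of (2.6) equal the mean of $T_g$ over the group. In particular,

$$
U_h=A_{12}(h)A_{13}(2h)A_{23}(h),\qquad V_h=A_{32}(h)A_{31}(2h)A_{21}(h)
$$

are the means over an upper and a lower triangular group, each of order $2^{4s^2h}$.

**Lemma 2.3.** *Let $\min(a,b)\ge h$, $\max(a,b)\ge2h$ and $h\le c,c'\le\frac52h$. Then*

$$
\big\|A_{pq}(a)\big(A_{pr}(c)-A_{pr}(c')\big)A_{qr}(b)\big\|_*\le3s^2D^{1/L}2^{-h}.
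$$

*The same bound holds with the three factors in reverse order.*

*Proof of Lemma 2.3.* The operator $A_{pr}(c)$ is a product of $s^2$ commuting averages, one for each entry of the block. We replace $c$ by $c'$ in them one at a time.

For the entry $(i,j)$ define $\alpha(y)$ by placing $y$ in row $i$ of block $(p,q)$. Define $\beta(v)$ by placing $v$ in column $j$ of block $(q,r)$, and $\gamma(z)$ by placing $z$ in entry $(i,j)$ of block $(p,r)$. By (2.5) this is a Heisenberg triple.

Choose $a_0\le a$ and $b_0\le b$ with $\{a_0,b_0\}=\{h,2h\}$, and form $\bar\alpha$, $\bar\beta$ with these degrees. Then $A_{pq}(a)=A_{pq}(a)\bar\alpha$ and $A_{qr}(b)=\bar\beta A_{qr}(b)$. Let $Q$ be the product of the averages belonging to the other entries of block $(p,r)$. It commutes with $\bar\beta$, so the difference caused by this one replacement is

$$
A_{pq}(a)\,\bar\alpha(\bar\gamma_c-\bar\gamma_{c'})\bar\beta\,QA_{qr}(b).
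$$

By Lemmas 2.1 and 2.2 its seminorm is at most $3D^{1/L}2^{-h}$. For the reverse order we exchange $\alpha$ and $\beta$. ∎

**Lemma 2.4.** *For all $m\ge1$ and $h\ge4$,*

$$
\|U_hV_h-J\|_*\le48s^2D^{1/L}2^{-h}+4|X'|^{-1/3}.
$$

*Proof of Lemma 2.4.* Write $T\approx T'$ if $\|T-T'\|_*\le3s^2D^{1/L}2^{-h}$. Since $V_h$ is the mean over a group,

$$
V_h=A_{21}(h)V_h=A_{32}(h)V_h. \tag{2.7}
$$

Also $2h+2\le\frac52h$. Hence Lemmas 2.1 and 2.3, with (2.6) and (2.7), give

$$
\begin{aligned}
U_hV_h&=A_{12}(h)\,A_{13}(2h)\,A_{23}(h)\,A_{21}(h)\,V_h\\
&\approx A_{12}(h)\,A_{13}(2h)\,A_{23}(2h)\,A_{21}(h)\,V_h\\
&\approx A_{12}(h)\,A_{13}(2h+2)\,A_{23}(2h)\,A_{21}(h)\,V_h\\
&\approx A_{12}(h)\,A_{13}(2h+2)\,A_{23}(h+1)\,A_{21}(h)\,V_h\\
&=A_{23}(h+1)\,A_{13}(2h+2)\,A_{12}(h)\,A_{32}(h)\,V_h\\
&\approx A_{23}(h+1)\,A_{13}(2h+2)\,A_{12}(h+1)\,A_{32}(h)\,V_h\\
&=U_{h+1}V_h.
\end{aligned}
$$

In each of the four approximate steps Lemma 2.3 is applied to the factor that changes and its two neighbours.

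Now reverse the order of all products, and replace every $A_{pq}$ by $A_{qp}$. This turns $U_h$ into $V_h$, and it turns each instance of Lemma 2.3 or of (2.6) into another instance. In place of (2.7) we have $U_{h+1}=U_{h+1}A_{12}(h)=U_{h+1}A_{23}(h)$. So four further steps lead from $U_{h+1}V_h$ to $U_{h+1}V_{h+1}$. Summing the errors, we get for every $k\ge h$

$$
\|U_hV_h-U_kV_k\|_*\le\sum_{j\ge h}24s^2D^{1/L}2^{-j}=48s^2D^{1/L}2^{-h}. \tag{2.8}
$$

Take $k\ge\max(h,m)$. Then $U_kV_kf(x)=\mathbb Ef(xgg')$, where $g$ and $g'$ are independent upper and lower block triangular matrices with identity diagonal. The entries of their three free blocks are independent and uniform in $\mathbb K$.

If $x_1\ne0$, then the last two components of $y=xg$ are jointly uniform. For fixed $y$ with $y_3\ne0$, the first two components of $yg'$ are jointly uniform, and its third component is $y_3$. Thus, if $x_1\ne0$, the distribution of $xgg'$ gives mass $1/|X'|$ to every point with nonzero third component. For such $x$ we have $|U_kV_kf(x)-Jf|\le2\cdot2^{-ms}$ whenever $|f|\le1$.

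The points with $x_1=0$ have measure $2^{-ms}$. Hence $\|U_kV_k-J\|_*\le4\cdot2^{-ms}=4|X'|^{-1/3}$, and (2.8) completes the proof. ∎

*Remark.* Expanders built from linear actions go back to Margulis [11]. Passing through all scales by local comparisons with summable errors is Lafforgue's method [6], and the use of large rank to overcome a polynomial loss comes from [7]. Changing the ranges of averages over elementary matrices inside Heisenberg subgroups, and reordering the factors, is the technique of [14] and [5].

Those papers deal with Hilbert spaces, Schatten classes, or Banach spaces with a geometric property such as uniform convexity. The supremum norm over $\mathcal F$ has no such property: the class of singletons already gives $\ell_\infty^N$. Here Lemmas 2.1 and 2.2 replace the geometric assumption.

*Proof of Theorem 1A.* (a) If $N\le(12/\varepsilon)^3$, take all $N$ powers of a cyclic permutation of $X$.

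Otherwise choose the least $m$ with $N'=|X'|=2^{3sm}\ge N$. Then $N'\le2^{3s}N$. Let $h$ be the least integer with $48s^2D^{1/L}2^{-h}\le\varepsilon/3$. Then $h\ge4$, and Lemma 2.4 gives $\|U_hV_h-J\|_*\le2\varepsilon/3$.

First we transfer this operator to $X$. Divide $[0,1)$ into $N$ equal intervals $I_x$, $x\in X$, and also into $N'$ equal intervals $I'_y$, $y\in X'$. Define

$$
Qf(y)=N'\sum_x|I_x\cap I'_y|f(x),\qquad Q'g(x)=N\sum_y|I_x\cap I'_y|g(y).
$$

Both are balanced Markov operators, and $Q'JQ=J$. By Lemma 2.1 the doubly stochastic matrix $K=Q'U_hV_hQ$ satisfies $\|K-J\|_*\le2\varepsilon/3$.

The rows of $Q'$, $U_hV_h$ and $Q$ have at most $2^{3s}+1$, $2^{8s^2h}$ and $2$ nonzero entries respectively. So the rows of $K$ have at most $\Delta_0=2^{8s^2h+3s+2}$ nonzero entries.

Put $\Delta=\lceil6\Delta_0/\varepsilon\rceil$, and round the entries of $\Delta K$ down to integers. Each row sum decreases by at most $\Delta_0$. The total deficit of the rows equals that of the columns. We can therefore add a nonnegative integer matrix which restores all row and column sums to $\Delta$. By König's theorem the resulting matrix is a sum of $\Delta$ permutation matrices.

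The mean of these permutation matrices differs from $K$ by at most $2\Delta_0/\Delta\le\varepsilon/3$ in the $\ell_1$-norm of each row. This proves (1.2). The bound on $\Delta$ follows from $s\le11L$ and $2^h\le288s^2D^{1/L}/\varepsilon$.

(b) Suppose that $\Delta<\frac12\min\{N,D(2\varepsilon)^{-L}\}$. Choose $\lambda\in(2\varepsilon,1]$ with $2\Delta\lambda^L\le D$. Put $B_x=\{\pi_1x,\dots,\pi_\Delta x\}$, and let $\mathcal F$ consist of the zero function and the functions $\lambda1_{B_x}$, $x\in X$.

Every probability measure $\nu$ satisfies $\sum_x\nu(B_x)\le\Delta$. The zero function and the members of $\mathcal F$ with $\nu$-integral at least $\eta$ form an $\eta$-net. It has one element if $\eta>\lambda$. Otherwise it has at most

$$
1+\Delta\lambda/\eta\le2\Delta(\lambda/\eta)^L\le D\eta^{-L}
$$

elements. So $\mathcal F$ is a $(D,L)$-class. But for every $x$ the supremum in (1.2) is at least $\lambda(1-\Delta/N)>\varepsilon$, a contradiction. ∎

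## 3. The proof of Theorems 1 and 2.

We first show that estimates for independent samples can be transferred to a list of linear size. For a class $\mathcal F$ and a probability measure $\nu$ on $X$ put

$$
Z_\nu(x_1,\dots,x_n)=\sup_{f\in\mathcal F}\Big|\sum_{j=1}^nf(x_j)-n\int f\,d\nu\Big|.
$$

**Lemma 3.1.** *Let $D,L\ge1$, $0<\delta<\frac12$ and $n\ge1$. There is a list of at most $N(LD^{1/L}/\delta)^{CL^3}$ sequences in $X^n$ whose uniformly chosen member $\xi$ has the following properties. Every $\xi_j$ has distribution $\mu$, and for every $(D,L)$-class $\mathcal F$ and every $u$,*

$$
P(Z_\mu(\xi)\ge u)\le\sup_\nu\,\nu^n(Z_\nu\ge u-2n\delta)+2\delta. \tag{3.1}
$$

*The supremum is taken over the probability measures $\nu$ on $X$ with $\sup_{f\in\mathcal F}|\int f\,d\nu-\int f\,d\mu|\le\delta$.*

*Proof of Lemma 3.1.* Take the permutations of Theorem 1A(a) with $\varepsilon=\delta^2$, and let $Y=\{1,\dots,\Delta\}$. We begin by choosing a short list in $Y^n$ at random, in the manner of [13]. This is affordable because the bound on $\Delta$ does not involve $N$.

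For a class $\mathcal G$ on $Y$ write $Z^{\mathcal G}(y_1,\dots,y_n)=\sup_{g\in\mathcal G}|\sum_jg(y_j)-n\mathbb Eg|$. Let $\mathcal G$ be a $(D,L)$-class. Take a $\frac\delta{8\Delta}$-net of it for the uniform distribution on $Y$. This is a $\frac\delta8$-net in the supremum norm, and it has at most $k=\lfloor D(8\Delta/\delta)^L\rfloor$ elements. Round their values towards zero to multiples of $\delta/8$. The resulting class $\mathcal G'$ satisfies $|Z^{\mathcal G}-Z^{\mathcal G'}|\le n\delta/2$. At most $(17/\delta)^{\Delta k}$ different classes $\mathcal G'$ can arise.

Draw $M=\lceil\delta^{-2}\Delta k\log(17/\delta)\rceil$ independent uniform elements of $Y^n$. By the Dvoretzky–Kiefer–Wolfowitz inequality [12], the empirical distribution function of $M$ independent copies of a real random variable differs somewhere from the true one by more than $\delta$ with probability at most $2e^{-2M\delta^2}$. We apply this to all the variables $Z^{\mathcal G'}$. The exceptional probabilities add up to less than 1.

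Hence there is a list of $M$ elements of $Y^n$ whose uniformly chosen member $\theta$ satisfies

$$
P(Z^{\mathcal G}(\theta)\ge u)\le P(Z^{\mathcal G}(\theta^*)\ge u-n\delta)+\delta \tag{3.2}
$$

for all $(D,L)$-classes $\mathcal G$ and all $u$. Here $\theta^*$ is uniform on $Y^n$.

Choose $x\in X$ uniformly and independently of $\theta$, and put $\xi_j=\pi_{\theta_j}x$. Then $\xi$ is a uniformly chosen member of a list of $NM$ sequences, and every $\xi_j$ has distribution $\mu$. With $\Lambda=LD^{1/L}/\delta\ge2$ we have $\Delta\le\Lambda^{CL^2}$ and $k\le(8\Delta\Lambda)^L$. Thus $M\le\Lambda^{CL^3}$.

It remains to prove (3.1). Let $\nu_x$ be the distribution of $\pi_yx$ for uniform $y\in Y$. By (1.2) and Markov's inequality,

$$
\sup_f\Big|\int f\,d\nu_x-\int f\,d\mu\Big|\le\delta
$$

outside a set of points $x$ of measure at most $\delta$. Fix an $x$ outside this set.

The functions $y\mapsto f(\pi_yx)$, $f\in\mathcal F$, form a $(D,L)$-class $\mathcal G$ by Lemma 2.1. We have $Z_\mu(\xi)\le Z^{\mathcal G}(\theta)+n\delta$, and $Z^{\mathcal G}(\theta^*)$ has the distribution of $Z_{\nu_x}$ under $\nu_x^n$. So (3.1) follows from (3.2). ∎

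In Theorem 1 the measures $\nu$ of (3.1) may slightly violate the condition $\int|f|\,d\nu\le n^{-200}$, and there is an additive error to absorb. We therefore need a version of (1.1) with some room to spare. The classical double sampling argument of [17] provides it.

**Lemma 3.2.** *Let $n\ge2$, $0<\rho\le n^{-200}$, and let $p$ be an integer with $1\le p\le n$. Let $\mathcal F$ be a $(D,L)$-class of nonnegative functions on $X$ with $\int f\,d\nu\le2\rho$ for all $f\in\mathcal F$. Let $\zeta_1,\dots,\zeta_n$ be independent with distribution $\nu$. The probability that some $f\in\mathcal F$ satisfies $f(\zeta_j)>\frac1n$ for at least $p$ indices $j$ is at most $D\rho^{0.9p-L}$.*

*Proof of Lemma 3.2.* Let $q$ be the probability that some $f$ exceeds $\frac1n$ at all of $\zeta_1,\dots,\zeta_p$. Extend the sample to $k=\lfloor1/(12n\rho)\rfloor$ independent points. Note that $k\ge1/(24n\rho)\ge n$.

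Call a $p$-element set $I\subset\{1,\dots,k\}$ marked if some $f\in\mathcal F$ satisfies $f(\zeta_j)>\frac1n$ for $j\in I$ and $f(\zeta_j)\le\frac1{3n}$ for $j\notin I$. For a fixed $f$ we have $k\,\nu(f>\frac1{3n})\le6kn\rho\le\frac12$. Conditioning on the points with indices in $I$, we see that every $I$ is marked with probability at least $q/2$.

Take a $\frac1{3nk}$-net of $\mathcal F$ for the empirical measure of the $k$ points. Every $f$ differs from some member $g$ of the net by less than $\frac1{3n}$ at each of these points. So every marked set has the form $\{j:g(\zeta_j)>\frac2{3n}\}$, and there are at most $D(3nk)^L\le D(4\rho)^{-L}$ marked sets. It follows that $\binom kpq\le D\rho^{-L}$.

The probability in the lemma is at most

$$
\binom npq\le D\rho^{-L}(n/k)^p\le D\rho^{-L}(24n^2\rho)^p.
$$

Since $24n^2\le n^7\le\rho^{-0.1}$, this is the stated bound. ∎

*Proof of Theorem 1.* (a) The probability in (1.1) is zero for $u>n$. We may therefore assume that $L_0\le n$ and $41L<u\le n$. We may also assume that $D\le\rho^{-n}$, since otherwise the right-hand side of (1.1) exceeds 1. All remaining classes are $(\rho^{-n},L_0)$-classes.

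Take the list of Lemma 3.1 for parameter $\rho^{-n}$, exponent $L_0$ and $\delta=\rho^n$. Its length is at most $N\rho^{-CL_0^3n}$.

Let $\mathcal F$ be a $(D,L)$-class as in the theorem. Replacing each $f$ by $|f|$ preserves the hypotheses, so we assume that $f\ge0$. If $\sup_fS_n(f)\ge u$, then $Z_\mu(\xi)\ge u-n\rho$. Since $n\rho+2n\delta\le1$, relation (3.1) gives

$$
P\Big(\sup_fS_n(f)\ge u\Big)\le\sup_\nu\nu^n(Z_\nu\ge u-1)+2\rho^n,
$$

where all the measures $\nu$ satisfy $\sup_f\int f\,d\nu\le2\rho$.

For such a measure $2n\rho<u-1$, so $Z_\nu(x_1,\dots,x_n)\ge u-1$ implies $\sup_f\sum_jf(x_j)\ge u-1$. The terms not exceeding $\frac1n$ contribute at most 1 to such a sum. Hence some $f$ exceeds $\frac1n$ for at least $p=\lceil u\rceil-2$ indices.

As $u>41L$ and $L\ge1$, we have $0.9p-L\ge0.9u-2.8L\ge0.8u$. Lemma 3.2 now yields

$$
P\Big(\sup_fS_n(f)\ge u\Big)\le D\rho^{0.8u}+2\rho^n\le3D\rho^{0.8u}\le D\rho^{u/50}.
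$$

(b) Let an admissible sequence $\xi$ take $M$ values with positive probability. We select values with pairwise disjoint ranges one after another.

As long as at most $N/(2n^2)$ values have been selected, their ranges cover at most $N/(2n)$ points. Since the $\xi_j$ are uniform, $\xi$ avoids these points with probability at least $\frac12$. So some value avoiding them has probability at least $\frac1{2M}$, and we select it next. In this way we obtain more than $N/(2n^2)$ values, with total probability at least $N/(4n^2M)$.

Let $\mathcal F$ consist of the zero function and the indicators of the selected ranges. The ranges are disjoint, so for any probability measure at most $1/\eta$ of them have measure at least $\eta$. Thus $\mathcal F$ is a $(2,1)$-class. Its members have $\mu$-integral at most $n/N\le\rho$. Relation (1.1) with $u=n>41$ gives

$$
\frac N{4n^2M}\le2\rho^{n/50}.
$$

Since $8n^2\le n^{2n}\le\rho^{-n/100}$, we conclude that $M\ge N\rho^{-n/100}$. ∎

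*Proof of Theorem 2.* By Haussler's theorem we may apply Lemma 3.1 with $D=30^d$, $L=d$, and with $\varepsilon\delta/4$ in place of $\delta$. The list has the required length. With $u=n\varepsilon$, relation (3.1) bounds the probability in the theorem by

$$
\sup_\nu\nu^n(Z_\nu\ge n\varepsilon/2)+\frac\delta2.
$$

The sharp form of the Vapnik–Červonenkis theorem [8], [16] states that $\nu^n(Z_\nu\ge n\varepsilon/2)\le\delta/2$ for every $\nu$ and every class of dimension at most $d$, provided that $n\ge C\varepsilon^{-2}(d+\log\frac1\delta)$. This completes the proof. ∎

## References.

[1] V. L. Alev, U. A. First, Hypergraph samplers: typical and worst case behavior. arXiv:2601.20039 (2026)

[2] O. Goldreich, A. Wigderson, Tiny families of functions with random properties: a quality-size trade-off for hashing. Random Structures Algorithms 11, 315–343 (1997)

[3] M. T. Goodrich, E. A. Ramos, Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming. Discrete Comput. Geom. 18, 397–420 (1997)

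[4] D. Haussler, Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. J. Combin. Theory Ser. A 69, 217–232 (1995)

[5] T. de Laat, M. de la Salle, Actions of higher rank groups on uniformly convex Banach spaces. arXiv:2303.01405 (2023)

[6] V. Lafforgue, Un renforcement de la propriété (T). Duke Math. J. 143, 559–602 (2008)

[7] V. Lafforgue, M. de la Salle, Noncommutative $L^p$-spaces without the completely bounded approximation property. Duke Math. J. 160, 71–116 (2011)

[8] Y. Li, P. M. Long, A. Srinivasan, Improved bounds on the sample complexity of learning. J. Comput. System Sci. 62, 516–527 (2001)

[9] P. Major, Sharp estimate on the supremum of a class of partial sums of small i.i.d. random variables. arXiv:1407.1224 (2014)

[10] P. Major, On the tail behaviour of the distribution function of the maximum for the partial sums of a class of i.i.d. random variables. arXiv:1407.1234 (2014)

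[11] G. A. Margulis, Explicit constructions of concentrators. Problems Inform. Transmission 9, 325–332 (1973)

[12] P. Massart, The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1269–1283 (1990)

[13] I. Newman, Private vs. common random bits in communication complexity. Inform. Process. Lett. 39, 67–71 (1991)

[14] I. Oppenheim, Banach property (T) for $\mathrm{SL}_n(\mathbb Z)$ and its applications. Invent. Math. 234, 893–930 (2023)

[15] K. Suzuki, Bounded independence for the inverse star discrepancy. arXiv:2608.15865 (2026)

[16] M. Talagrand, Sharper bounds for Gaussian and empirical processes. Ann. Probab. 22, 28–76 (1994)

[17] V. N. Vapnik, A. Ya. Červonenkis, On the uniform convergence of relative frequencies of events to their probabilities. Theory Probab. Appl. 16, 264–280 (1971)

[18] D. Zuckerman, Randomness-optimal oblivious sampling. Random Structures Algorithms 11, 345–367 (1997)
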